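# Granular Instrumental Variables: How Much Homogeneity Does Identification Require?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the covariance restrictions behind granular instrumental variables (GIVs) identify in a linear market with $n\ge4$ entities of constant size, $r$ latent factors with unknown loadings, and entity-specific elasticities and shock variances. If $r\ge1$ and the elasticities are unrestricted, the identified set for the aggregate multiplier is an interval with lower endpoint zero. The data then cannot show that a market is inelastic. Our main theorem covers any $q$ scale-free algebraic restrictions that leave at least three elasticities nonzero. At generic parameter values, they identify every elasticity globally if $q$ exceeds an explicit threshold, and fail to identify the multiplier if $q$ is below it. The threshold equals $r$ whenever $(n-r)(n-r-1)\ge2(n+1)$. In that range it is generically enough that some $r+2$ entities share an elasticity, and the researcher need not know which. Given a central limit theorem for the sample covariances, a penalized minimum distance estimator generically recovers these entities and the number of factors, and is asymptotically normal.

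## 1 Introduction

The effect of a demand shock on a market price depends on how willing the market's participants are to absorb it. That willingness differs across households, pension funds and dealers. These participants also respond, with different intensities, to common shocks that the researcher does not observe. An estimate of price impact has to separate the two kinds of heterogeneity.

Gabaix and Koijen (2024) introduced granular instrumental variables (GIVs), which identify elasticities from the assumption that entity-level shocks are uncorrelated once common factors are removed. The method underlies the estimate of Gabaix and Koijen (2023) that a dollar invested in equities raises their market value by about five dollars. Banafti and Lee (2022) and Ramachandran (2026) study large panels, and Baumeister and Hamilton (2023) develop a likelihood approach.

For a fixed number of entities, the closest results lie at two extremes. Qian (2023) leaves elasticities and variances unrestricted and proves identification when there are no factors with unknown loadings. He also shows that one such factor destroys global identification. Hahn, He, Liao and Zhou (2026), henceforth HHLZ, allow unknown loadings. Their baseline method requires a known "core" of entities with a common elasticity and a common variance. Their December revision treats unequal variances under additional conditions, and describes related work by Ramachandran, Nagasawa and Renault (2026) that restricts the loadings.

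Applications fall between these extremes. HHLZ reject their model on twelve investor sectors and designate the six largest as the core. This moves their benchmark multiplier from 5.05 to 8.70. It is therefore important to know what the data reveal without a core, how much homogeneity is needed, and whether the data can locate it.

This paper answers these questions for a linear model with $n\ge4$ entities of constant size and $r$ factors, using only the covariance restrictions. Elasticities, variances and loadings are all unknown.

We first obtain the identified set when the elasticities are unrestricted (Theorem 1). In suitable coordinates it is a union of half-ellipsoids. If $r\ge1$, every multiplier between zero and the true value is consistent with the data. Any positive lower bound on the multiplier must therefore come from a further assumption.

Our main result measures how strong a homogeneity assumption has to be (Theorem 2). Suppose that the elasticities satisfy $q$ scale-free algebraic restrictions that leave at least three of them nonzero. Let
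$$
q^*(r)\equiv\max\Big\{r,\ 2n+\iota-\tfrac12(n-r)(n-r+1)\Big\},\tag{1}
$$
where $\iota=1$ if the model also includes a common valuation shock and $\iota=0$ otherwise. At generic parameter values, all elasticities and variances are globally identified if $q>q^*(r)$, and the multiplier is not identified if $q<q^*(r)$. At equality there are finitely many solutions.

The form of the restrictions does not affect this threshold, and the researcher need not know which entities they concern. With twelve sectors and one to six factors, for example, an unnamed core yields generic identification if and only if it has at least $r+2$ members. This is the size that HHLZ require of a core whose members are known and have equal variances. At generic parameter values above the threshold, the core and the number of factors can also be estimated, and standard asymptotic inference applies (Theorem 3).

Several ideas come from other literatures. The second term in (1) is a parameter count in the manner of Ledermann (1937). Bekker and ten Berge (1997) proved that the corresponding strict count suffices for generic global identification in ordinary factor analysis. Here the count is insufficient, and the first term in (1) is usually the binding one. Our passage from local to global uniqueness adapts the stress-matrix argument of Connelly (2005); see also Chiantini and Ciliberto (2002). The new work is to verify its conditions for arbitrary restrictions on the elasticities, up to the threshold, and to exclude the remaining solutions.

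Identification from an unknown subset of well-behaved units appears in Wang, Zhao, Hastie and Owen (2017) and Guo, Kang, Cai and Small (2018). Kaddoura (2026) identifies heterogeneous slopes with few units, using unit-specific variation in the regressors. A common equilibrium price has no such variation.

Section 2 explains the argument when the variances are known. Section 3 gives the general results, Section 4 discusses implications and extensions, and Section 5 concludes. Proofs are in the Appendix.

*Notation.* We write $a\equiv b$ for a definition and $N(j)\equiv j(j+1)/2$. The canonical basis of $\mathbb R^{n+1}$ is $\ell_0,\dots,\ell_n$. For vectors, $x\circ w\equiv(xw^\top+wx^\top)/2$ and $x^2\equiv xx^\top$. For subspaces, $U\circ W$ is the span of these products. The column space and Moore–Penrose inverse of $A$ are $\operatorname{col}(A)$ and $A^+$. A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equalities and inequalities. A property holds at *generic* points of such a set if it holds outside a semialgebraic subset of lower dimension. We abbreviate "with probability approaching one" as wpa1.

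## 2 A Simplified Framework

This section introduces the model and studies it with the shock variances held fixed. Demand and market clearing are given by
$$
y_{i,t}=\phi_i(p_t-v_t)+\lambda_i^\top\eta_t+u_{i,t},\qquad \sum_{i\le n}s_iy_{i,t}=0.\tag{2}
$$
The researcher observes the demeaned quantities $y_{i,t}$, the demeaned price $p_t$ and the sizes $s_i$. The factors $\eta_t\in\mathbb R^r$ have loadings $\lambda\equiv(\lambda_1,\dots,\lambda_n)^\top$. The valuation shock $v_t$ moves the price without generating trade. When the $\phi_i$ are equal, it is the usual time effect. The aggregate elasticity is $\phi_S\equiv\sum_is_i\phi_i$, and the multiplier is $\kappa\equiv-1/\phi_S$.

**Assumption 1.** (i) $n\ge4$, $0\le r<n$, the sizes $s_i>0$ are known and constant, and $\phi_S<0$. (ii) For each $t$, the entries of $(v_t,u_t^\top,\eta_t^\top)$ have mean zero and are mutually uncorrelated, with $\operatorname{Var}(v_t)=\sigma_0^2\ge0$, $\operatorname{Var}(u_{i,t})=\sigma_i^2>0$ and $\operatorname{Var}(\eta_t)=\mathbf I_r$.

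We set $\iota=1$ if $\sigma_0^2$ is unknown and $\iota=0$ if it is known to be zero. Correlation between $v_t$ and $\eta_t$ can be absorbed into $\lambda$. Unlike HHLZ, we hold sizes and variances constant over time and allow no correlation between $\eta_t$ and $u_t$.

A *structure* is $\theta\equiv(\phi,\sigma^2,\lambda)$. It is *compatible* with the data if shocks satisfying Assumption 1 under $\theta$ generate the observed process through (2), possibly on an enlarged probability space. A parameter is identified if it takes the same value at all compatible structures in the maintained model.

It helps to work with $x_t\equiv(p_t,s_1y_{1,t},\dots,s_ny_{n,t})^\top$. This vector lies in the $n$-dimensional space $X\equiv\{x\in\mathbb R^{n+1}:x_1+\dots+x_n=0\}$. Let $\beta_i\equiv s_i\phi_i/\phi_S$ be the fraction of a demand shock that entity $i$ absorbs. Define
$$
b\equiv(-\kappa,\beta_1,\dots,\beta_n)^\top,\qquad z_0\equiv\ell_0,\qquad z_i\equiv\ell_i-b\quad(i\ge1),
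$$
together with $d_0\equiv\sigma_0^2$, $d_i\equiv s_i^2\sigma_i^2$ and $\Lambda\equiv\sum_{i\ge1}s_iz_i\lambda_i^\top$.

**Lemma 1.** *Under Assumption 1,*
$$
\mathbb E[x_tx_t^\top]=V(\theta)\equiv\sum_{i=0}^nd_iz_i^2+\Lambda\Lambda^\top.\tag{3}
$$
*The map $\theta\mapsto(b,d,\Lambda)$ is one-to-one. Here $b$ ranges over all vectors with $b_0<0$ and $b_1+\dots+b_n=1$, and $\Lambda$ ranges over all matrices with $r$ columns in $X$. A structure $\tilde\theta$ is compatible if and only if $V(\tilde\theta)=V(\theta)$.*

We use the two parameterizations interchangeably and write $V$ for the population covariance matrix. Let $d_+\equiv\sum_{i\ge1}d_i$ and $\bar\ell\equiv d_+^{-1}\sum_{i\ge1}d_i\ell_i$, and define
$$
G(d)\equiv V-d_0\ell_0^2-\sum_{i\ge1}d_i(\ell_i-\bar\ell)^2.
$$
Since $\sum_{i\ge1}d_i(\ell_i-\bar\ell)=0$, equation (3) is equivalent to
$$
G(d)=d_+(\bar\ell-b)^2+\Lambda\Lambda^\top.\tag{4}
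$$
The elasticities enter only through the first term on the right, which is the contribution of the size-weighted shock $\sum_is_iu_{i,t}$. This term has the same form as the contribution of a factor, so the two can be rotated into each other.

**Lemma 2.** *Under Assumption 1, a compatible structure with parameters $(b,d)$ exists if and only if $G(d)=FF^\top$ for some $(n+1)\times(r+1)$ matrix $F$ and*
$$
b\in\mathcal E(d)\equiv\big\{\bar\ell-d_+^{-1/2}F\omega:\ \|\omega\|=1,\ \ell_0^\top F\omega>0\big\}.\tag{5}
$$
*The set $\mathcal E(d)$ does not depend on the choice of $F$.*

When $F$ has full column rank, $\mathcal E(d)$ is half of an $r$-dimensional ellipsoidal surface. To select a point on it, we restrict $\phi$ to a set $\mathcal M$.

**Assumption 2.** $\mathcal M$ is a nonempty semialgebraic subset of $\{\phi:\phi_S<0\}$ that is closed under multiplication by positive scalars. A generic element of $\mathcal M$ has at least three nonzero entries.

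We call $q\equiv n-\dim\mathcal M$ the number of restrictions. The main examples are as follows.

| Maintained hypothesis | $q$ |
|---|---|
| All elasticities are equal | $n-1$ |
| Some $m$ unnamed entities share an elasticity (an unknown core) | $m-1$ |
| The entities form $j$ unnamed groups with one elasticity each | $n-j$ |
| $\phi$ is a linear combination of $j$ linearly independent characteristics, including a constant | $n-j$ |
| Some $m\le n-3$ unnamed entities have zero elasticity | $m$ |

Let $\Theta(\mathcal M,r)$ be the set of structures with $\phi\in\mathcal M$ and $r$ factors. Loadings may be rank deficient, so competing structures with fewer factors are included.

**Lemma 3.** *Let Assumptions 1 and 2 hold with $q>r$, and fix any $\phi\in\mathcal M$ and any $\sigma^2$. For almost every $\lambda$, each compatible structure in $\Theta(\mathcal M,r)$ with variances $\sigma^2$ has elasticities $\phi$.*

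The reason is that an $r$-dimensional surface usually misses a set of codimension greater than $r$, except at the true point, which both contain by construction. When the variances are unknown, there may be a continuum of such surfaces. The next section treats that case.

## 3 Granular IVs in a General Model

### 3.1 Identification

Let $\mathcal D$ be the set of variance vectors $d$ allowed by the model for which $G(d)$ is positive semidefinite with rank at most $r+1$. We begin with unrestricted elasticities.

**Theorem 1.** *Under Assumption 1 alone, the identified set for $b$ is $\bigcup_{d\in\mathcal D}\mathcal E(d)$. If $r\ge1$, the identified set for the multiplier is*
$$
\bigcup_{d\in\mathcal D}\big(0,\bar\kappa(d)\big],\qquad \bar\kappa(d)\equiv\left(\frac{\operatorname{Var}(p_t)-d_0}{d_+}\right)^{1/2}.\tag{6}
$$
*At the true variances, $\bar\kappa(d)^2=\kappa^2\big(1+\|\sum_is_i\lambda_i\|^2/d_+\big)$. In particular, the set in (6) contains $(0,\kappa]$.*

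The competing structures reproduce the whole observed process. Hence, when $r\ge1$, a test of any multiplier below the true one has power no greater than its size over this model, at every sample size. Knowing the variances would not help.

Counting moments does not reveal this failure. With $n=12$, $r=1$ and $\iota=1$, there are 78 moments and only 37 parameters. The next theorem shows that the ellipsoid and the moment count are the only two obstacles to generic identification.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let the maintained model be $\Theta(\mathcal M,r)$, and define $q^*(r)$ by (1).*

*(i) If $q>q^*(r)$, then $\phi$, $\kappa$, $\sigma^2$ and $\lambda\lambda^\top$ are globally identified at generic $\theta\in\Theta(\mathcal M,r)$.*

*(ii) If $q<q^*(r)$, then at generic $\theta$ the identified set for $\kappa$ contains an open interval around the true value.*

*(iii) If $q=q^*(r)$, then at generic $\theta$ the identified set for $(\phi,\sigma^2,\lambda\lambda^\top)$ is finite. If in addition $q=r\ge1$, then $\kappa$ is not identified on a subset of $\Theta(\mathcal M,r)$ of full dimension.*

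Only the true structure is required to be generic. In part (i), it is compared with every other structure in the model. The one case that the theorem does not classify as unique or non-unique is $q=q^*(r)$ with $q>r$ or $r=0$, where it gives finiteness.

**Corollary 1.** *Let Assumptions 1 and 2 hold with $r\ge1$ and $(n-r)(n-r-1)\ge2(n+\iota)$. The multiplier is identified at generic $\theta$ if and only if $q\ge r+1$, and in that case so is every $\phi_i$. In particular, an unknown core of $m$ entities yields generic identification if and only if $m\ge r+2$.*

In this range, each additional factor costs exactly one restriction. For twelve sectors and $\iota=1$, the smallest cores satisfying $m-1>q^*(r)$ are:

| Factors $r$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Core size $m$ | 3 | 4 | 5 | 6 | 7 | 8 | 12 | none |

**Remark 1.** Setting $q=n-1$ gives the model with a common elasticity and unknown, unequal variances. It is generically identified if $N(n-r)>n+\iota+1$, and generically unidentified if the inequality is strictly reversed. No pattern is imposed on the loadings, and the admissible number of factors is $n-\sqrt{2n}+O(1)$.

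### 3.2 Estimation and inference with an unknown core

We now estimate the core, its size and the number of factors along with the elasticities. Let $\hat V\equiv T^{-1}\sum_{t\le T}x_tx_t^\top$. Market clearing makes the last row and column redundant, so let $h(V)$ be the half-vectorization of the leading $n\times n$ block of $V$.

**Assumption 3.** As $T\to\infty$, $T^{1/2}(h(\hat V)-h(V))\to_d\mathcal N(0,\Xi)$, where $\Xi$ is positive definite, and a symmetric estimator satisfies $\hat\Xi\to_p\Xi$.

For $C\subset\{1,\dots,n\}$, let $\mathcal M_C$ contain the vectors $\phi$ with $\phi_S<0$ that are constant on $C$. The candidate models are
$$
\mathcal J\equiv\{(j,C):0\le j<n,\ |C|-1>q^*(j)\}.
$$
For each candidate, define
$$
J_T(j,C)\equiv\inf_{\theta\in\Theta(\mathcal M_C,j)}T\,h\big(\hat V-V(\theta)\big)^\top\hat\Xi^{-1}h\big(\hat V-V(\theta)\big),
$$
$$
\nu(j,C)\equiv(n-|C|+1)+(n+\iota)+N(n)-N(n-j).
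$$
Let $(\hat r,\hat C)$ minimize $J_T(j,C)+\nu(j,C)\log T$ over $\mathcal J$. Let $(\hat\phi,\hat\kappa)$ come from a minimizer in the selected model, with an arbitrary definition if none exists.

Let $\Gamma$ and $R$ be the Jacobians of $h(V(\theta))$ and $(\phi^\top,\kappa)^\top$, respectively, with respect to the free entries of $\theta$ in the true model.

**Theorem 3.** *Let $(r,C)\in\mathcal J$, and let Assumptions 1 and 3 hold at a generic $\theta\in\Theta(\mathcal M_C,r)$. Then $(\hat r,\hat C)=(r,C)$ wpa1,*
$$
T^{1/2}\begin{pmatrix}\hat\phi-\phi\\ \hat\kappa-\kappa\end{pmatrix}\to_d\mathcal N\big(0,\ R(\Gamma^\top\Xi^{-1}\Gamma)^+R^\top\big),
$$
*and $J_T(\hat r,\hat C)\to_d\chi^2\big(N(n)-\nu(r,C)\big)$. The plug-in estimator of the asymptotic variance is consistent.*

The limit is the one obtained when the core and the number of factors are known. Its form is standard for overparameterized covariance models (Shapiro, 1986). The result is pointwise in $\theta$, and we make no claim of uniformity near the exceptional set.

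## 4 Extensions and Discussion

### 4.1 What an over-identification test cannot detect

Theorem 3 provides a test of the existence of a core. Passing such a test does not establish that a core exists, as the following alternative shows.

**Proposition 1.** *Let Assumption 1 hold with $r+1<n$ and $\sum_is_i=1$. Suppose that all entities have elasticity $\bar\phi$ and the same variance, and let $H\equiv\sum_is_i^2$. For each $\rho\in(0,1)$, the data are compatible with a structure that has $r+1$ factors, the same variances, and*
$$
\tilde\kappa=\rho\kappa,\qquad \tilde\phi_i=\bar\phi\left(1+\frac{1-\rho}{\rho}\,\frac{s_i}{H}\right).
$$

Every demand curve in this alternative slopes down, and larger entities are more elastic. The average sector shares reported by HHLZ give $H\approx0.26$. With those shares, the multiplier can be halved by making households about 2.6 times as elastic as the smallest sector. The existence of a core therefore remains an assumption, although its membership can be estimated.

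### 4.2 Explicit rank conditions

Theorem 2 does not describe its exceptional set. With fewer factors, the argument of Anderson and Rubin (1956) gives explicit conditions and closed forms. It also covers special points of $\mathcal M$, such as a true core that is larger than the maintained one.

**Proposition 2.** *Let Assumption 1 hold with $n\ge2r+4$. Consider the condition that every $r+2$ rows of $(\bar\ell,b,\Lambda)$ are linearly independent.*

*(i) Under this condition, $\mathcal D$ contains only the true $d$. For any disjoint sets $I_1,I_2\subset\{0,\dots,n\}\setminus\{i\}$ of size $r+2$,*
$$
d_i=V_{ii}-V_{iI_2}V_{I_1I_2}^{-1}V_{I_1i}.
$$

*(ii) If also $\phi$ is constant on a set $C$ of size $r+2$, then $b$ is the only point of $\bar\ell+\operatorname{col}(G(d))$ whose entries on $C$ are proportional to $(s_i)_{i\in C}$.*

*(iii) Let Assumption 2 hold with $q>r$. For every $\phi\in\mathcal M$ without zero entries and almost every $(\sigma^2,\lambda)$, the condition holds and $\phi$ is identified.*

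In the setting of part (iii), an unknown core can be found from $V$ without numerical optimization. For each set of $r+2$ entities, solve the linear system in part (ii), discard singular systems, and retain the solution that lies in $\mathcal E(d)$.

### 4.3 Models with a supply equation or spillovers

Suppose that $v_t=0$ and that market clearing is replaced by $p_t=\psi y_{S,t}+\varepsilon_t$, where $y_{S,t}\equiv\sum_is_iy_{i,t}$. Assume that $\psi\ne0$ and $\phi_S<1/\psi$. Assume also that $\varepsilon_t$ is the sum of a fixed linear combination of $\eta_t$ and a mean-zero shock with constant positive variance, uncorrelated with $(\eta_t,u_t)$. The supplier is then an additional entity with size one and net demand $-y_{S,t}=-p_t/\psi+\varepsilon_t/\psi$. Our results apply with $n+1$ entities and $\iota=0$, and Theorem 2(i) also identifies $\psi$.

The spillover model $w_{i,t}=\gamma_iw_{S,t}+\lambda_i^\top\eta_t+u_{i,t}$, with $\sum_is_i=1$ and $\gamma_S<1$, is also of the form (2). Set $p_t=w_{S,t}$, $y_{i,t}=w_{i,t}-w_{S,t}$, $\phi_i=\gamma_i-1$ and $\iota=0$. Theorem 2 thus quantifies the tradeoff between spillover heterogeneity and latent factors pointed out by Qian (2023).

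## 5 Conclusion

In the linear GIV model with constant sizes and at least one factor with unknown loadings, uncorrelated idiosyncratic shocks alone place no positive lower bound on the aggregate multiplier. A limited amount of homogeneity is enough to change this. When $(n-r)(n-r-1)\ge2(n+\iota)$, any $r+1$ restrictions satisfying Assumption 2 generically identify every elasticity and variance, and $r$ restrictions do not. The restrictions may concern unnamed entities, so a core that is currently chosen by the researcher can be estimated.

## References

Anderson, T. W., and H. Rubin (1956): "Statistical Inference in Factor Analysis," *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, 5, 111–150.

Banafti, S., and T.-H. Lee (2022): "Inferential Theory for Granular Instrumental Variables in High Dimensions," arXiv:2201.06605.

Baumeister, C., and J. D. Hamilton (2023): "Uncovering Disaggregated Oil Market Dynamics: A Full-Information Approach to Granular Instrumental Variables," working paper, UCSD.

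Bekker, P. A., and J. M. F. ten Berge (1997): "Generic Global Identification in Factor Analysis," *Linear Algebra and its Applications*, 264, 255–263.

Chiantini, L., and C. Ciliberto (2002): "Weakly Defective Varieties," *Transactions of the American Mathematical Society*, 354, 151–178.

Connelly, R. (2005): "Generic Global Rigidity," *Discrete and Computational Geometry*, 33, 549–563.

Gabaix, X., and R. S. J. Koijen (2023): "In Search of the Origins of Financial Fluctuations: The Inelastic Markets Hypothesis," SSRN 3686935.

Gabaix, X., and R. S. J. Koijen (2024): "Granular Instrumental Variables," *Journal of Political Economy*, 132, 2274–2303.

Guo, Z., H. Kang, T. T. Cai, and D. S. Small (2018): "Confidence Intervals for Causal Effects with Invalid Instruments by Using Two-Stage Hard Thresholding with Voting," *Journal of the Royal Statistical Society, Series B*, 80, 793–815.

Hahn, J., N. He, Z. Liao, and W. Zhou (2026): "Granular Instrumental Variables: Estimation and Inference," arXiv:2606.14057, revised December 2026. Empirical figures are from the June version.

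Kaddoura, Y. (2026): "Interactive Effects with a Fixed Number of Units: Identification and Estimation," arXiv:2612.21985.

Ledermann, W. (1937): "On the Rank of the Reduced Correlational Matrix in Multiple-Factor Analysis," *Psychometrika*, 2, 85–93.

Qian, E. (2023): "Heterogeneity-Robust Granular Instruments," arXiv:2304.01273, revised May 2026.

Ramachandran, G. G. (2026): "Inference with Granular Instruments in Large Panels," arXiv:2607.02095.

Ramachandran, Nagasawa, and Renault (2026): cited as described in the December version of Hahn et al. (2026).

Shapiro, A. (1986): "Asymptotic Theory of Overparameterized Structural Models," *Journal of the American Statistical Association*, 81, 142–149.

van den Dries, L. (1998): *Tame Topology and O-minimal Structures*, Cambridge University Press.

Wang, J., Q. Zhao, T. Hastie, and A. B. Owen (2017): "Confounder Adjustment in Multiple Hypothesis Testing," *Annals of Statistics*, 45, 1863–1894.

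# Appendix

## A Proof of the Main Results

We use the following standard facts (van den Dries, 1998, Chapters 2–4, 6 and 7). A map is semialgebraic if its graph is.

- **(S1)** Finite unions, complements, projections and closures of semialgebraic sets are semialgebraic.
- **(S2)** A semialgebraic set has a finite partition into cells, which are embedded semialgebraic $C^2$ manifolds. The partition can be chosen to respect finitely many given semialgebraic subsets, and to make a given semialgebraic map $C^2$ on each cell. A semialgebraic subset of a cell either has nonempty relative interior, or has lower dimension and measure zero.
- **(S3)** For nonempty semialgebraic $W$, $\dim(\overline W\setminus W)<\dim W$. If all nonempty fibers of a semialgebraic map have dimension at most (at least) $j$, then the dimension of the domain is at most (at least) $j$ plus that of the image.
- **(S4)** Every semialgebraic family of nonempty sets has a semialgebraic selection.

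Throughout, $k\equiv n-q$ and $c\equiv n-r$. Let $I\equiv\{1,\dots,n\}$ if $\iota=0$ and $I\equiv\{0,\dots,n\}$ if $\iota=1$. Because $\mathcal M$ is closed under positive scaling, the corresponding values of $b$ form a set $\bar{\mathcal B}=(-\infty,0)\times\mathcal B$ of dimension $k$. Note that
$$
q>q^*(r)\iff k<c\ \text{ and }\ n+\iota+k<N(c),\tag{A.1}
$$
and that the same equivalence holds with all three inequalities weak. A symmetric bilinear form $A$ acts linearly on symmetric products by $x\circ w\mapsto A(x,w)$.

**Proof of Lemma 1.** Let $w_{i,t}\equiv s_i(\lambda_i^\top\eta_t+u_{i,t})$. Market clearing gives $p_t=v_t+\kappa\sum_jw_{j,t}$ and $s_iy_{i,t}=w_{i,t}-\beta_i\sum_jw_{j,t}$. Hence (2) is equivalent to
$$
x_t=v_tz_0+\sum_{i\ge1}s_iu_{i,t}z_i+\Lambda\eta_t,\tag{A.2}
$$
which implies (3).

If $\sum_{i\ge1}a_iz_i=0$, the zeroth coordinate gives $\kappa\sum_ia_i=0$, and then $\sum_ia_i\ell_i=0$. Thus $z_1,\dots,z_n$ is a basis of $X$. Together with $\phi_i=-\beta_i/(\kappa s_i)$, this proves the claims about the parameterization.

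Equality of covariance matrices is necessary for compatibility by (3). Conversely, suppose that $V(\tilde\theta)=V$, and let $B\equiv(\tilde d_0^{1/2}\tilde z_0,\dots,\tilde d_n^{1/2}\tilde z_n,\tilde\Lambda)$. Then $BB^\top=V$ and $\operatorname{col}(B)=X$. Take standard normal vectors $e_t$ independent of the data, and set $\xi_t\equiv B^+x_t+(\mathbf I-B^+B)e_t$. We have $B\xi_t=x_t$ and $\mathbb E[\xi_t\xi_t^\top]=\mathbf I$. Rescaling the entries of $\xi_t$ gives shocks that satisfy Assumption 1 and (A.2) under $\tilde\theta$. *Q.E.D.*

**Proof of Lemma 2.** Two matrices of the same size satisfy $FF^\top=F_1F_1^\top$ if and only if $F_1=FO$ for an orthogonal $O$. Hence $\mathcal E(d)$ does not depend on $F$. If $(b,d,\Lambda)$ is compatible, then by (4) we may take $F=(d_+^{1/2}(\bar\ell-b),\Lambda)$ and $\omega=(1,0,\dots,0)^\top$.

Conversely, let $b$ be given by (5). The columns of $F$ lie in $\operatorname{col}(G(d))\subset X$, so $b_1+\dots+b_n=1$. Also $b_0<0$. Complete $\omega$ to an orthogonal matrix $(\omega,O_1)$ and set $\Lambda\equiv FO_1$. Then (4) holds, and Lemma 1 gives compatibility. *Q.E.D.*

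**Proof of Lemma 3.** By Lemma 2, any competing value has the form
$$
\tilde b=\bar\ell-\omega_0(\bar\ell-b)-d_+^{-1/2}\Lambda\omega_1,\qquad\omega_0^2+\|\omega_1\|^2=1.
$$
If $\omega_1=0$, then $\tilde b_0<0$ forces $\omega_0=1$ and $\tilde b=b$. For fixed $\omega$ with $\omega_1\ne0$, the linear map $\Lambda\mapsto\Lambda\omega_1$ is onto $X$. The set of $\Lambda$ for which $\tilde b\in\bar{\mathcal B}$ therefore has dimension $nr-q$. By (S3), the union of these sets over the $r$-dimensional sphere has dimension at most $nr-q+r<nr$. *Q.E.D.*

**Proof of Theorem 1.** The first claim follows from Lemma 2. The multiplier at a point of $\mathcal E(d)$ is $d_+^{-1/2}\ell_0^\top F\omega$. If $r\ge1$, the unit sphere is connected, so its positive values fill $(0,d_+^{-1/2}\|F^\top\ell_0\|]$. Moreover, $\|F^\top\ell_0\|^2=G(d)_{00}=\operatorname{Var}(p_t)-d_0$. At the true $d$, equation (4) shows that this equals $d_+\kappa^2+\kappa^2\|\sum_is_i\lambda_i\|^2$. *Q.E.D.*

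**Proof of Theorem 2.**

*Step 1: The derivative of $V$.* Partition $\mathcal B$ into cells on which the support of $\beta$ is constant. Fix a cell $\mathcal B_0$ of dimension $k-1$. By Assumption 2, its support has at least three elements. It suffices to prove each generic claim for almost every true $\theta$ in
$$
\Theta_0\equiv(-\infty,0)\times\mathcal B_0\times(0,\infty)^I\times X^r,
$$
because the sets on which the claims fail are semialgebraic. Competing structures continue to range over all of $\Theta(\mathcal M,r)$.

Let $\mathcal T\subset X$ be the tangent space of $(-\infty,0)\times\mathcal B_0$ at $b$. Write $\mathcal T=\mathcal T_0\oplus\operatorname{span}(\ell_0)$, where $\mathcal T_0$ contains the directions that hold $\kappa$ fixed. Let $L\equiv\operatorname{col}(\Lambda)$ and $\mu\equiv\sum_{i\ge1}d_iz_i$. Differentiating (3) gives
$$
\dot V=\sum_{i\in I}\dot d_iz_i^2-2\mu\circ\dot b+\Lambda\dot\Lambda^\top+\dot\Lambda\Lambda^\top.
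$$
For a subspace $\mathcal U\subset X$, define
$$
\mathcal R(\theta,\mathcal U)\equiv\operatorname{span}\{z_i^2:i\in I\}+\mu\circ\mathcal U+L\circ X.
$$
The range of the derivative is $\mathcal R(\theta,\mathcal T)$. With $\kappa$ held fixed, it is $\mathcal R(\theta,\mathcal T_0)$. Extending a basis of $L$ to a basis of $X$ shows that $\dim(L\circ X)=N(n)-N(n-\dim L)$.

*Step 2: Three generic properties.* We claim that, for almost every $\theta\in\Theta_0$, $\dim L=r$ and the following hold.

- **(G1)** If $\mathcal U\in\{\mathcal T,\mathcal T_0\}$ and $\dim\mathcal U\le c$, then
$$\dim\mathcal R(\theta,\mathcal U)=N(n)-N(c)+\min\{n+\iota+\dim\mathcal U,\ N(c)\}.$$
- **(G2)** If $q>q^*(r)$, some symmetric bilinear form $A$ on $X$ with null space exactly $L$ annihilates $\mathcal R(\theta,\mathcal T)$.
- **(G3)** If $q>r$, then $(b+L)\cap\bar{\mathcal B}=\{b\}$.

By Fubini's theorem, we may fix $b$. Identify $X$ with $\mathbb R^n$ through the basis $z_1,\dots,z_n$. Then $z_0$ has coordinates $\beta/\kappa$, and $\mu$ has coordinates $(d_1,\dots,d_n)^\top$. A tangent vector $(-\dot\kappa,\dot\beta)$ has coordinates $\dot\beta-\dot\kappa\beta/\kappa$, which vanish wherever $\beta$ does.

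Let $Z$ be a $c\times n$ matrix with kernel $L$. The map $W\mapsto ZWZ^\top$ has kernel $L\circ X$, and it sends $\mathcal R(\theta,\mathcal U)$ onto the space $\mathcal S(Z,Z\mu)$ of Lemma B.2. Since $(Z,\mu)\mapsto(Z,Z\mu)$ is a submersion where $Z$ has rank $c$, the conclusions of that lemma hold for almost every $(Z,\mu)$. They give (G1), and they give (G2) after the form is pulled back by $Z$. These properties depend on $Z$ only through $L$. The maps $Z\mapsto\ker Z$ and $\Lambda\mapsto\operatorname{col}(\Lambda)$ are submersions from full-rank matrices onto the manifold of $r$-dimensional subspaces. Hence (G1) and (G2) hold for almost every $(d,\Lambda)$.

Property (G3) is trivial if $r=0$. Otherwise, the $r$-dimensional subspaces containing a given nonzero vector have codimension $c$. The nonzero elements of $\bar{\mathcal B}-b$ form a set of dimension at most $k<c$. By (S3), almost every $L$ contains none of them.

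*Step 3: Part (i).* Suppose that, on a subset of $\Theta_0$ of positive measure, there is a compatible $\tilde\theta$ with $(\tilde b,\tilde d)\ne(b,d)$. By (S1), (S2) and (S4), we can choose $\tilde\theta$ as a $C^2$ semialgebraic function of $\theta$ on a nonempty open subset of $\Theta_0$. Fix a point of this subset at which Step 2 applies.

Let $\tilde{\mathcal T}$ be the range of the derivative of $\tilde b$ at that point. Its dimension is at most $k$, since $\tilde b$ takes values in $\bar{\mathcal B}$. Differentiating the identity $V(\theta)=V(\tilde\theta(\theta))$ gives $\mathcal R(\theta,\mathcal T)\subset\mathcal R(\tilde\theta,\tilde{\mathcal T})$. The second space has dimension at most $n+\iota+k+N(n)-N(c)$. By (A.1) and (G1), the first has exactly this dimension. The two spaces are therefore equal, and the form $A$ in (G2) annihilates both.

In particular, $A$ annihilates $\tilde L\circ X$, so $\tilde L\subset L$. Let $\tau\equiv\tilde b-b\in X$. Since $\tilde z_i=z_i-\tau$ for $i\ge1$, we also have
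$$
A(z_i,z_i)=0=A(z_i-\tau,z_i-\tau),\qquad i=1,\dots,n.
$$
Thus $A(z_i,\tau)=\gamma$ for every $i\ge1$, where $\gamma\equiv A(\tau,\tau)/2$.

Write $\tau=\sum_{i\ge1}a_iz_i$. Then $2\gamma=\gamma\sum_ia_i$. The zeroth coordinate of $\tau$ gives $\kappa-\tilde\kappa=\kappa\sum_ia_i$, so $\sum_ia_i<1$ because $\tilde\kappa>0$. It follows that $\gamma=0$. Since the $z_i$ span $X$, the vector $\tau$ lies in the null space $L$. Property (G3) now gives $\tilde b=b$.

Equation (3) then yields
$$
\sum_{i\in I}(d_i-\tilde d_i)z_i^2=\tilde\Lambda\tilde\Lambda^\top-\Lambda\Lambda^\top\in L\circ X.
$$
By (G1), the $z_i^2$, $i\in I$, are linearly independent modulo $L\circ X$. Hence $\tilde d=d$, a contradiction. So $(b,d)$ is identified at almost every $\theta$. Equation (3) then identifies $\Lambda\Lambda^\top$, and hence $\lambda\lambda^\top$.

*Step 4: Part (ii).* We show that $\partial V/\partial\kappa=2\mu\circ\ell_0$ belongs to $\mathcal R(\theta,\mathcal T_0)$ for almost every $\theta$. If $k>c$, then $\dim\mathcal T_0+r\ge n$. Hence $\mathcal T_0+L=X$ for almost every $L$, and the claim follows. If $k\le c$, then $q<q^*(r)$ means that $n+\iota+(k-1)\ge N(c)$. In that case (G1) gives $\mathcal R(\theta,\mathcal T_0)=X\circ X$.

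The kernel of the derivative of $V$ therefore contains a direction with $\dot\kappa\ne0$. By (S2), the rank of this derivative is locally constant at almost every point. By the constant rank theorem, the level set of $V$ through such a point is a manifold tangent to the kernel. Thus $\kappa$ takes every value in an open interval around the truth on this level set.

*Step 5: Part (iii), finiteness.* This step uses only $q\ge q^*(r)$. Let $\nu\equiv k+n+\iota+N(n)-N(c)$, and define
$$
\mathcal P\equiv\{(b,d,\Lambda\Lambda^\top):\theta\in\Theta(\mathcal M,r)\},\qquad\mathcal V\equiv V(\Theta(\mathcal M,r)).
$$
The positive semidefinite matrices of rank $r$ in $X\circ X$ form a manifold of dimension $N(n)-N(c)$, so $\dim\mathcal P=\nu$. By (G1), the derivative of $V$ has rank $\nu$ almost everywhere, so $\dim\mathcal V=\nu$. For semialgebraic $\mathcal W\subset\mathcal V$, we claim that
$$
\dim\mathcal W<\nu\iff V(\theta)\notin\mathcal W\ \text{ for generic }\theta.\tag{A.3}
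$$
If the right side fails, $V^{-1}(\mathcal W)$ contains an open subset of some $\Theta_0$. The derivative has rank $\nu$ somewhere on this subset, so $\dim\mathcal W=\nu$. Conversely, if $\dim\mathcal W=\nu$, its preimage in $\mathcal P$ has dimension $\nu$. That preimage contains a relatively open subset of the rank-$r$ part of $\mathcal P$ over some $\Theta_0$. By continuity of $\Lambda\mapsto\Lambda\Lambda^\top$, the set $V^{-1}(\mathcal W)$ has nonempty interior in $\Theta_0$. This proves (A.3).

An infinite semialgebraic set has dimension at least one. By (S3), the points of $\mathcal V$ with infinitely many preimages in $\mathcal P$ therefore form a set of dimension less than $\nu$. Finiteness follows from (A.3).

*Step 6: Part (iii), non-uniqueness.* Let $q=r\ge1$. Fix $\beta\in\mathcal B_0$ and distinct $\kappa,\tilde\kappa>0$. Set $b\equiv(-\kappa,\beta)$ and $\tilde b\equiv(-\tilde\kappa,\beta)$. The tangent space $\mathcal T$ is the same at both points, contains $\ell_0$, and has codimension $r$ in $X$. Since $\bar\ell$ ranges over an open simplex, we can choose $d$ with $\bar\ell-b\notin\mathcal T$. Choose $\Lambda_2$ with $r-1$ columns so that
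$$
\operatorname{col}(\bar\ell-b,\Lambda_2)\oplus\mathcal T=X.
$$
Let $\theta^0\equiv(b,d,\Lambda)$ with $\Lambda\equiv(d_+^{1/2}(\bar\ell-\tilde b),\Lambda_2)$.

For $\theta$ near $\theta^0$, let $F(\theta)\equiv(d_+^{1/2}(\bar\ell-b),\Lambda)$ and consider the equation
$$
\bar\ell-d_+^{-1/2}F(\theta)\omega-b'=0,\qquad\|\omega\|=1,\quad b'\in(-\infty,0)\times\mathcal B_0.
$$
At $\theta^0$, it is solved by $\omega=(0,1,0,\dots,0)^\top$ and $b'=\tilde b$. The derivative with respect to the $r+k=n$ unknowns has range $\operatorname{col}(\bar\ell-b,\Lambda_2)+\mathcal T=X$. By the implicit function theorem, a nearby solution exists for every $\theta$ in a neighborhood of $\theta^0$ in $\Theta_0$. By Lemma 2, this solution is compatible. Its multiplier is near $\tilde\kappa$, while the true multiplier is near $\kappa$. *Q.E.D.*

**Proof of Corollary 1.** The inequality $c(c-1)\ge2(n+\iota)$ is equivalent to $2n+\iota-N(c)\le r$. Hence $q^*(r)=r$, and the three parts of Theorem 2 give the result. *Q.E.D.*

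**Proof of Theorem 3.** Let $\mathcal V_{j,C'}\equiv h(V(\Theta(\mathcal M_{C'},j)))$. By Step 5 above, this set has dimension $\nu(j,C')$. Write $\mathcal V$ and $\nu$ for the set and dimension of the true model, and let $h_0\equiv h(V)$ and $\hat h\equiv h(\hat V)$.

*Step 1: Separation from other candidates.* We claim that, for generic $\theta$, the point $h_0$ is outside the closure of $\mathcal V_{j,C'}$ for every other candidate with $\nu(j,C')\le\nu$. If the inequality is strict, this follows from (S3) and (A.3).

For any two candidates with $j_2>j_1$,
$$
\nu(j_2,C_2)-\nu(j_1,C_1)\ge n-j_1-|C_2|+|C_1|\ge|C_1|-j_1\ge2.
$$
Equal dimensions therefore require $j=r$ and $|C'|=|C|$. Apply Theorem 2(i) to the union of all $\mathcal M_{C'}$ with $|C'|=|C|$. For generic $\theta$, the inclusion $h_0\in\mathcal V_{r,C'}$ forces the true $\phi$ to be constant on $C'$. This fails generically when $C'\ne C$. Finally, $\overline{\mathcal V}_{r,C'}\setminus\mathcal V_{r,C'}$ has dimension less than $\nu$, so (A.3) completes the claim.

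*Step 2: Selection.* Assumption 3 gives $J_T(r,C)=O_p(1)$. For the candidates in Step 1, $J_T/T$ is bounded away from zero wpa1. For every remaining false candidate, the penalty exceeds the true penalty by at least $\log T$. Since $\mathcal J$ is finite, $(\hat r,\hat C)=(r,C)$ wpa1.

*Step 3: The limit distribution.* By Theorem 2(i) and (A.3), the inverse map from $\mathcal V$ to $(\phi,\sigma^2,\lambda\lambda^\top)$ is single-valued outside a set of dimension less than $\nu$. Partition $\mathcal V$ into cells that respect this set and on which the inverse, where single-valued, is $C^2$. By (S3) and (A.3), for generic $\theta$ the point $h_0$ lies in a cell of dimension $\nu$ and in the closure of no other cell. Near $h_0$, the set $\mathcal V$ is thus an embedded $C^2$ manifold with a $C^2$ inverse map. Generically $\Gamma$ has rank $\nu$, so the tangent space is $\operatorname{col}(\Gamma)$.

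Every point of $\mathcal V$ that fits $\hat h$ at least as well as $h_0$ is within $O_p(T^{-1/2})$ of $h_0$. The infimum is therefore attained wpa1, at a point $\hat h^*$ of this manifold. In a local chart, the first-order condition gives
$$
\hat h^*-h_0=\Gamma(\Gamma^\top\Xi^{-1}\Gamma)^+\Gamma^\top\Xi^{-1}(\hat h-h_0)+o_p(T^{-1/2}).\tag{A.4}
$$
If $D$ is the derivative of the inverse map to $(\phi,\kappa)$, the chain rule gives $D\Gamma=R$. The normal limit follows from the delta method. By (A.4), $T^{1/2}\Xi^{-1/2}(\hat h-\hat h^*)$ converges to the projection of a standard normal vector onto a subspace of dimension $N(n)-\nu$. This gives the $\chi^2$ limit.

Continuity of the inverse also gives $\hat\theta\to_p\theta$ after a rotation of $\hat\lambda$, and such a rotation leaves the variance formula unchanged. The rank of $\Gamma$ is maximal at $\theta$ and hence locally constant. The pseudoinverse is therefore continuous there, and the plug-in estimator is consistent. *Q.E.D.*

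**Proof of Proposition 1.** Apply Lemma 2 with $r+1$ factors, taking
$$
F=(d_+^{1/2}(\bar\ell-b),\Lambda,0),\qquad\omega=(\rho,0,\dots,0,(1-\rho^2)^{1/2})^\top.
$$
This gives $\tilde b=\rho b+(1-\rho)\bar\ell$. Since $\beta_i=s_i$ and $\bar\ell_i=s_i^2/H$, we obtain $\tilde\kappa=\rho\kappa$ and $\tilde\beta_i=\rho s_i+(1-\rho)s_i^2/H$. The result follows from $\tilde\phi_i=-\tilde\beta_i/(\tilde\kappa s_i)$. *Q.E.D.*

**Proof of Proposition 2.** (i) For any $\tilde d\in\mathcal D$, the matrix $V-\operatorname{diag}(\tilde d)$ differs from $G(\tilde d)$ by a matrix of rank one. It therefore has rank at most $r+2$. At the true parameters,
$$
V-\operatorname{diag}(d)=E\operatorname{diag}(-d_+,d_+,\mathbf I_r)E^\top,\qquad E\equiv(\bar\ell,\bar\ell-b,\Lambda).
$$
Every $r+2$ rows of $E$ are independent, so $V_{I_1I_2}$ is nonsingular. Consider the submatrix of $V-\operatorname{diag}(\tilde d)$ with rows $\{i\}\cup I_1$ and columns $\{i\}\cup I_2$. It is singular, so the Schur complement of $V_{I_1I_2}$ in it is zero. This gives the stated formula for $\tilde d_i$, and hence $\tilde d=d$.

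(ii) The subvector $b_C$ is proportional to $(s_i)_{i\in C}$, and it is nonzero by the rank condition. Any other solution differs from $b$ by $a_0(\bar\ell-b)+\Lambda a_1$, and the restriction of this difference to $C$ is a multiple of $b_C$. The rank condition forces $a_0=0$ and $a_1=0$.

(iii) The $2\times2$ minors of $(\bar\ell,b)$ are nonzero multiples of $\kappa d_i$ or $d_i\beta_j-d_j\beta_i$. They are all nonzero for almost every $d$. Since $r+2<n$, any $r+2$ rows of $\Lambda$ vary freely. Each relevant determinant is therefore a nonzero polynomial in $\Lambda$, and the condition holds almost everywhere. Part (i) and Lemma 3 give identification. *Q.E.D.*

## B Auxiliary Lemmas

**Lemma B.1.** *Let $A$ be a nondegenerate indefinite symmetric form on $\mathbb R^c$. The squares $\xi^2$ with $A(\xi,\xi)=0$ span the hyperplane of symmetric matrices annihilated by $A$.*

**Proof of Lemma B.1.** By duality, it suffices to show that any quadratic form $Q$ vanishing on these vectors is a multiple of $A$. Choose coordinates $\xi=(x,w)$ with $A(\xi,\xi)=\|x\|^2-\|w\|^2$. Comparing $(x,w)$ and $(x,-w)$ for unit vectors $x$ and $w$ shows that $Q$ has no cross term. Thus $Q=Q_1(x)+Q_2(w)$, with $Q_1(x)=-Q_2(w)$ for all unit $x$ and $w$. Both sides must be constant. *Q.E.D.*

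The next lemma is the reason that the threshold does not depend on the form of the restrictions. The subspace $\mathcal U$ need not be in general position.

**Lemma B.2.** *Let $n\ge4$ and $1\le c\le n$, and let $\beta\in\mathbb R^n$ have at least three nonzero entries. Let $\mathcal U\subset\mathbb R^n$ be a subspace of dimension $j\le c$ whose elements vanish wherever $\beta$ does. For $Z=(\zeta_1,\dots,\zeta_n)\in\mathbb R^{c\times n}$ and $g\in\mathbb R^c$, set $\zeta_0\equiv Z\beta$ and*
$$
\mathcal S(Z,g)\equiv\operatorname{span}\{\zeta_i^2:i\in I\}+g\circ Z\mathcal U.
$$
*For almost every $(Z,g)$:*

*(a) $\dim\mathcal S(Z,g)=\min\{n+\iota+j,\ N(c)\}$;*

*(b) if $1\le j<c$ and $n+\iota+j<N(c)$, a nondegenerate symmetric form annihilates $\mathcal S(Z,g)$.*

**Proof of Lemma B.2.** A basis of $\mathcal U$ gives $n+\iota+j$ generators of $\mathcal S(Z,g)$ that are polynomial in $(Z,g)$. Claim (a) says that they have maximal rank, so one example suffices. For (b), it suffices to find one example with independent generators and a nondegenerate annihilating form. The orthogonal projection of that form onto the annihilator of $\mathcal S(Z,g)$ is then rational in $(Z,g)$, and its determinant is not identically zero.

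If $c\le2$, three squares can span all symmetric matrices, and (b) is vacuous. We assume below that $c\ge3$.

*Step 1: A limiting configuration.* Choose $J\subset\{1,\dots,n\}$ with $|J|=c-1$ such that $\beta_J$ has at least $\min\{3,c-1\}$ nonzero entries. If $j<c$, also require that restriction to $J$ be injective on $\mathcal U$. To meet both requirements, start from $j$ coordinates that determine the elements of $\mathcal U$. These lie in the support of $\beta$. Then enlarge the set, using indices in the support first.

Let $(\zeta_i)_{i\in J}$ and $g$ form a basis of $\mathbb R^c$, and let $Y\equiv\operatorname{span}\{\zeta_i:i\in J\}$. Define $\zeta_0^*\equiv\sum_{i\in J}\beta_i\zeta_i$ and
$$
\mathcal U^*\equiv\begin{cases}\big\{\sum_{i\in J}a_i\zeta_i:a\in\mathcal U\big\}\subset Y,&j<c,\\ \mathbb R^c,&j=c.\end{cases}
$$
Let $\mathcal S_0$ be spanned by the $\zeta_i^2$ with $i\in J$, by $g\circ\mathcal U^*$, and, if $\iota=1$, by $(\zeta_0^*)^2$. The last square contains a mixed product, since $\beta_J$ has at least two nonzero entries. Also, $(Y\circ Y)\cap(g\circ\mathbb R^c)=\{0\}$. Hence $\dim\mathcal S_0=c-1+\iota+j$.

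*Step 2: Claim (a).* Squares span all symmetric matrices. We can therefore choose $n-c+1$ vectors $\xi_i$, $i\notin J$, successively so that each $\xi_i^2$ enlarges the span, starting from $\mathcal S_0$, until the span is the whole space. The resulting dimension is $\min\{n+\iota+j,N(c)\}$.

Set $\zeta_i\equiv\epsilon\xi_i$ for $i\notin J$. For $\epsilon\ne0$, we may use $\xi_i^2$ in place of $\zeta_i^2$ as a generator. As $\epsilon\to0$, we have $\zeta_0\to\zeta_0^*$ and $Za\to\sum_{i\in J}a_i\zeta_i$. If $j<c$, the generators thus converge to a list of maximal rank, and (a) holds for small $\epsilon\ne0$. If $j=c$, the same argument proves (a) for almost every $(Z,g)$ with $\mathbb R^c$ in place of $Z\mathcal U$. Since $Z\mathcal U=\mathbb R^c$ for almost every $Z$, claim (a) follows in this case too.

*Step 3: Claim (b).* Define a form $A_0$ by $A_0(g,g)=1$, $A_0(g,Y)=0$ and
$$
\big(A_0(\zeta_i,\zeta_{i'})\big)_{i,i'\in J}=\operatorname{diag}(\gamma)\,(\mathbf 1\mathbf 1^\top-\mathbf I)\operatorname{diag}(\gamma),
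$$
where every $\gamma_i$ is nonzero. This form is nondegenerate because $|J|\ge2$. It annihilates $g\circ\mathcal U^*$ and each $\zeta_i^2$ with $i\in J$. Since it vanishes at a nonzero vector, it is indefinite.

If $\iota=0$, take every $\gamma_i=1$. If $\iota=1$, then $N(c)>n+1+j\ge6$, so $c\ge4$ and $\beta_J$ has $m\ge3$ nonzero entries. Choose $\gamma_i\beta_i=1$ for $m-1$ of them and $\gamma_i\beta_i=-(m-2)/2$ for the last. Set the other $\gamma_i$ equal to one. Then
$$
A_0(\zeta_0^*,\zeta_0^*)=\sum_{i\ne i'}\gamma_i\beta_i\gamma_{i'}\beta_{i'}=(m-1)(m-2)-(m-1)(m-2)=0.
$$
In both cases, $A_0$ annihilates $\mathcal S_0$.

Because $n+\iota+j\le N(c)-1$, Lemma B.1 allows the vectors $\xi_i$ in Step 2 to be chosen with $A_0(\xi_i,\xi_i)=0$. The limiting generators are then linearly independent and annihilated by $A_0$. As $\epsilon\to0$, the orthogonal projection of $A_0$ onto the annihilator of $\mathcal S(Z,g)$ converges to $A_0$. It is therefore nondegenerate for small $\epsilon\ne0$, which gives the required example. *Q.E.D.*
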